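# Converging Without Scrubbing: Real-time Search with Linear Travel in Polynomial and Exponential State Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

A real-time agent-centered search agent computes for a bounded time between moves and uses only information stored near its current state. LRTA\*-like agents with an inaccurate heuristic are known to "scrub" in polynomial state spaces: their travel until convergence grows faster than the number of states. We show that the real-time setting does not force this. We give deterministic agents that learn the perfect heuristic in $O(|S|)$ moves. They have lookahead one, carry a constant number of words, spend constant time per move, and store $O(|S|)$ words in the environment in total. The result holds for undirected spaces with bounded branching factor and bounded ratio of edge costs, provided that the number of states within $r$ moves of every state grows either as $\Omega(r^d)$ for some $d>1$ or as $O(r)$. This covers uniformly polynomial spaces of every dimension, as well as exponential spaces. It also gives asynchronous shortest-path algorithms with a linear number of messages on these networks. The bounds are asymptotic and their constants are large.

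## 1. Introduction

A real-time agent-centered search agent interleaves local planning with movement (Korf, 1990; Koenig, 2001). Over repeated trials such an agent can converge to an optimal path, but it may first cross the same ground a great many times. Sturtevant and Bulitko (2016) say that an agent *scrubs systematically* when its travel grows asymptotically faster than the state space. They proved that in a $d$-dimensional polynomial space of radius $r$, with heuristic error proportional to $r$, convergence takes $\Omega(r^{d+1})$ moves although there are only $\Theta(r^d)$ states.

Their proof applies to agents that keep a consistent heuristic and change a bounded number of its values per move. It leaves open whether scrubbing belongs to these algorithms or to the real-time setting itself. For merely reaching the goal the answer is easy, since depth-first search does not scrub. For convergence it is not. Shortest-path algorithms process states roughly in order of distance, and an agent that can only work where it stands must walk between them.

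The main contribution of this paper is that convergence does not require scrubbing. Assume an undirected space with bounded branching factor and bounded cost ratio. If the space grows polynomially with any fixed dimension $d\ge1$, or exponentially, around every state, then an agent with lookahead one can learn the perfect heuristic in $O(|S|)$ moves. An agent that writes a value at every state cannot be asymptotically faster. For $d>1$ we need only a lower bound on growth, and only in an average sense, so the result also covers maps with a few long corridors or with sparse random obstacles. We do not prove a linear bound for all graphs.

Section 2 defines the problem and Section 3 reviews earlier work. Section 4 treats spaces that grow faster than linearly. Section 5 treats linear growth, which needs a different agent, and draws the consequence for distributed computing. Section 6 concludes.

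## 2. Problem Formulation

A *search problem* consists of a finite connected undirected graph $(S,E)$, edge costs $c$, a start state $s_0$, a goal $s_g\ne s_0$ and an admissible initial heuristic. Every state has at most $b$ neighbors (**Assumption 1**). Costs are symmetric and lie in $[1,\kappa]$ for an integer $\kappa$ (**Assumption 2**). They need not be integers. Both $b$ and $\kappa$ are constants known to the agent, so travel cost and number of moves agree up to a constant. The cost of an optimal path from $s$ to the goal is $h^*(s)$.

A trial ends when the agent enters the goal, and the next trial begins at $s_0$. The only other states an agent can ever occupy are those in the component $X$ of $s_0$ in the graph with $s_g$ removed. Let $n=|X|$. The case $n=1$ is trivial, so assume $n\ge2$. *Distance* between states means the number of edges on a shortest path within $X$. We write $B(s,r)$ and $B(A,r)$ for the states of $X$ within distance $r$ of a state $s$ or a set $A$. Balls in the whole graph are written $B_S(s,r)$.

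The agent starts without a map and obeys the following rules (**Assumption 3**).

- It carries $O(1)$ words. A word holds an $O(\log|S|)$-bit integer, a pointer or a path cost.
- It may create *records* of $O(1)$ words, each located at a state. Every state has one initial record. A pointer may lead only to a record at the same or a neighboring state.
- Between two moves it performs $O(1)$ operations, on records at its current state and the neighboring states. It sees the incident edges, their costs, and whether a neighbor is the goal.

We bound the total number of records. An individual state may hold more than a constant number.

We say that the agent *learns $h^*$ in $N$ moves* if its first trial takes at most $N$ moves and leaves $h^*(s)$ stored at every $s\in X$. Later trials follow these values greedily, are optimal, and change nothing. Thus $N=O(|S|)$ rules out systematic scrubbing, both on the first trial and until convergence.

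It is convenient to count *steps*, each consisting of $O(1)$ operations and at most one move. A step without a move can be padded by going to a neighbor in $X$ and back. An algorithm with $N$ steps therefore uses $O(N)$ moves and $O(N)$ records. By leaving return pointers in records, the agent can traverse, mark or copy a tree or a marked connected set of size $k$ in $O(k)$ steps. It stores the frames of recursive calls in the same way.

A family of spaces is *polynomial of dimension $d$* if $|B_S(s,r)|=\Theta(r^d)$, uniformly over all states $s$ and all $r$ from 1 to the diameter. It is *exponential* if $|B_S(s,r)|=\Omega(\beta^r)$ in the same sense, for some $\beta>1$. Unlike the local isotropy of Sturtevant and Bulitko (2016), these conditions concern every state.

## 3. Related Work

Several real-time algorithms avoid value iteration. RIBS (Sturtevant, Bulitko, & Björnsson, 2010) learns costs from the start by iterative deepening, which re-traverses the explored region. EDA\* (Sharon, Felner, & Sturtevant, 2014) raises its threshold exponentially. Its linear bound concerns reaching the goal, not learning $h^*$. Learning in an abstract graph speeds up convergence but gives up optimality (Bulitko, Sturtevant, Lu, & Yau, 2007). TBA\* (Björnsson, Bulitko, & Sturtevant, 2009) expands states far from the agent and so falls outside Assumption 3.

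The closest results are in distributed computing, where our agent corresponds to a single token in an asynchronous network. Awerbuch and Gallager (1985) gave breadth-first search with subpolynomial overhead in messages. Awerbuch and Peleg (1990a, 1990b) used covers at every scale to make the overhead polylogarithmic. Ghaffari and Trygub (2023) give a complete deterministic algorithm with $|E|\operatorname{polylog}|S|$ messages on all graphs. For planar networks, Frederickson (1990) obtained $O(|S|^{5/3})$ messages, and Janardan and Cheng (1992) obtained $O(p|S|)$ when $p$ given faces cover all nodes. To our knowledge, no linear bound was known under a growth condition alone. A logarithmic overhead still counts as systematic scrubbing.

Section 4 builds on this work. Growing a cluster until its size stops doubling is due to Awerbuch (1985). Letting clusters sleep until a search front approaches appears in Awerbuch and Peleg (1990a) and, recursively, in Chang, Dani, Hayes, and Pettie (2020). Shrinking a margin as time advances is familiar from stencil computation (e.g., Frigo & Strumpen, 2005). What we add is a hierarchy whose construction and use cost geometrically less at each level, even when balls grow very unevenly and clusters have very different sizes.

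## 4. Our Analysis

### 4.1 Intuition

Our agent changes each heuristic value once, directly to $h^*$. We call a state *settled* when this has happened. Initially only the goal is settled. A *backup of $s$ at threshold $t$* computes the minimum $v$ of $c(s,s')+h^*(s')$ over the settled neighbors $s'$ of $s$. If $s$ is unsettled and $v<t+1$, the backup settles $s$ with value $v$.

**Lemma 1** Suppose $s$ is unsettled and all its neighbors with $h^*<t$ are settled. A backup at threshold $t$ settles $s$ if and only if $h^*(s)<t+1$, and then $v=h^*(s)$.

**Proof.** Always $v\ge h^*(s)$. If $h^*(s)<t+1$, the next state on an optimal path has $h^*<t$, because costs are at least 1. That state is settled, so $v=h^*(s)$. $\square$

One could raise $t$ by one and walk to every state that needs a backup, but those states may be scattered over the map. Fortunately, regions more than $L$ moves apart cannot affect each other while the threshold rises by $L$. A region of radius about $L$ therefore needs to be coordinated with its surroundings only a constant number of times, at a cost of about $L$ moves each. If it contains $L^{1+\varepsilon}$ states, this is about $L^{-\varepsilon}$ moves per state. Over geometrically increasing $L$, these costs have a finite sum.

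### 4.2 Analysis Overview

Fix $\varepsilon\in(0,1]$. The *narrowness* $\nu(s)$ of $s\in X$ is the least integer $\nu\ge1$ such that

$$|B(s,r)|\ge\min\{r^{1+\varepsilon},n\}\quad\text{for all integers } r\ge\nu .$$

It is small in open space and large deep inside a corridor. Put

$$V=\sum_{s\in X}\nu(s)^{\varepsilon}\ \ge\ n .$$

**Theorem 1** Under Assumptions 1–3, for every $\varepsilon\in(0,1]$ there is a deterministic agent that learns $h^*$ in $O(V)$ moves on every search problem. The constant depends only on $\varepsilon$, $b$ and $\kappa$.

We group states into cells (Section 4.3), give each cell a tree on which to travel (Section 4.4), and bound the cost of building both (Section 4.5). We then use them to schedule backups (Sections 4.6 and 4.7).

Decreasing $\varepsilon$ does not increase $V$, so assume that $1/\varepsilon$ is an integer. Set

$$m=2^{48},\qquad M=m^{1/\varepsilon},\qquad L_j=M^j,\qquad w_j=\tfrac14\,m^jL_j\le (L_j/2)^{1+\varepsilon}.$$

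Implied constants in this section may depend on $m$ and $M$, but never on the level $j$.

### 4.3 A Hierarchy of Cells

At each level $j$, the set $X$ is partitioned into *cells*, which are the vertices of a graph $G_j$. Each cell $x$ has a *center*, which is one of its states, and a weight $W(x)\ge w_j$. The weight of a set of cells is the sum of their weights. At level 0 the cells are single states of weight 1, and $G_0$ is the graph on $X$.

To form level $j+1$, declare all level-$j$ cells *unassigned* and *present*. While some cell $a$ is unassigned, form a new cell $C$ with *seed* $a$ as follows.

1. Let $Y_i$ be the set of cells within distance $i$ of $a$ in the subgraph of $G_j$ induced by the present cells.
2. Find the least integer $z\ge0$ with $W(Y_{2M(z+1)})\le2W(Y_{2Mz})$.
3. Assign to $C$, as its *children*, all unassigned cells in $Y_{2Mz+M}$. As a set of states, $C$ is their union. Its center is that of $a$.
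4. Define the *guard* $Z(C)=Y_{2M(z+1)}$ and the weight $W(C)=\max\{W(Z(C)),w_{j+1}\}$.
5. Declare the cells of $Y_{2Mz}$ no longer present.

Two distinct new cells are adjacent in $G_{j+1}$ if a child of one is within distance $M$ in $G_j$ of a child of the other. We stop at the first level $J$ that has a single cell. The choice of $z$ gives

$$W(Y_{2Mi})\le 2^{\,i-z}\,W(Z(C))\qquad(0\le i\le z).\tag{1}$$

Write $W^\circ(C)=W(Z(C))$, and $W^\circ=1$ at level 0. Then $W^\circ\le W$.

**Lemma 2** The hierarchy has the following properties.

(a) Every cell within distance $M$ in $G_j$ of a child of $C$ belongs to $Z(C)$.

(b) States at distance at most $L_j$ lie in equal or adjacent level-$j$ cells. Hence states at distance at most $L_{j+1}$ lie in level-$j$ cells at distance at most $M$.

(c) Centers of distinct level-$(j+1)$ cells are more than $L_{j+1}$ apart. In particular, $J\le1+\log_M n$.

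(d) The sum of $W^\circ$ over level $j\le J$ is at most $2^{j+1}V$. For $j<J$, so is the sum of $W$.

**Proof.** We maintain that every cell within distance $M$ in $G_j$ of an unassigned cell is present. Suppose this holds when $C$ is formed, and let $x$ be unassigned. The $M$-ball of $x$ is then the same in $G_j$ as in the present subgraph. If it meets $Y_{2Mz}$, then $x\in Y_{2Mz+M}$ and $x$ is assigned. So the invariant survives step 5. If $x$ becomes a child, its $M$-ball lies in $Y_{2Mz+2M}$, which proves (a).

The first sentence of (b) holds at level 0. It implies the second by cutting a path into $M$ pieces, and the second implies the first at the next level.

Once a seed has been processed, every cell within distance $M$ of it is assigned. Seeds are therefore more than $M$ apart, and (b) gives (c).

For (d), let $\Omega_j$ be the sum of $W$ over level $j$. The sets removed in step 5 are disjoint, so step 2 shows that the sum of $W^\circ$ over level $j+1$ is at most $2\Omega_j$. It remains to bound what the maximum in step 4 adds when $j+1<J$.

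Let $L=L_{j+1}$, and let $C$ have center $o$ and $W^\circ(C)<w_{j+1}$. By induction, every cell weighs at least its number of states. By (a) and (b), the cells of $Z(C)$ cover $B(o,L)$. Hence $|B(o,L)|<(L/2)^{1+\varepsilon}$. Also $B(o,L)\ne X$, by (c) and the existence of a second cell.

Every $s\in B(o,L/2)$ has $B(s,L/2)\subseteq B(o,L)$, and therefore $\nu(s)>L/2$. There are at least $L/2$ such states, so they contribute at least $w_{j+1}$ to $V$. By (c), the balls $B(o,L/2)$ of different cells are disjoint. Thus $\Omega_{j+1}\le2\Omega_j+V$. Since $\Omega_0=n\le V$, we get $\Omega_j\le(2^{j+1}-1)V$ for $j<J$, and (d) follows. $\square$

For $x\in Z(C)$, the *margin* $e_C(x)$ is the distance in $G_j$ from $x$ to the nearest child of $C$ if this is at most $M$, and $\infty$ otherwise.

### 4.4 Trees for Travel

Each cell $C$ has a rooted tree $P(C)$. Its *nodes* are records, and a node and its parent are at equal or adjacent states. A tree may have several nodes at one state.

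At level 0, $P(s)$ has its root at $s$ and a leaf at each neighbor of $s$ in $X$. At higher levels, $P(C)$ has a separate node for each $x\in Z(C)$, called the *entry* of $x$. It is located at the center of $x$ and is linked in both directions with the root of $P(x)$. The root of $P(C)$ is the entry of the seed.

A *port* from a cell $x$ to an adjacent cell $y$ is a node $u$ of $P(x)$ that gives access, in $O(1)$ steps, to a node $u'$ of $P(y)$ at the same state. At level 0, $u$ is the leaf at $y$ and $u'$ is the root of $P(y)$. At higher levels, every child $v$ of $y$ with $e_x(v)\le M$ gives a port: $u$ and $u'$ are the entries of $v$ in $P(x)$ and $P(y)$. The root of $P(v)$ keeps a pointer to the latter. By Lemma 2(a), there is a port to every neighbor of $x$.

We build $P(C)$ during a breadth-first search of $Z(C)$, starting from a copy of the seed's tree. Suppose the search first reaches $y$ through a port $u$. Below the copy of $u$ we attach a copy of the path from $u'$ to the root of $P(y)$. Its last node is the entry of $y$, and we make that node the root of a copy of $P(y)$. When the search ends, we delete all nodes that are not on a path from the root to an entry. A port gains at most one child in this process, so a node of a level-$j$ tree has at most $b+j$ children.

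For the analysis we unfold these trees. Let $Q(s)=P(s)$ at level 0. Let $Q(C)$ be $P(C)$ with an additional copy of $Q(x)$ rooted at the entry of each $x\in Z(C)$. Every state of $C$ is the location of a node of $Q(C)$. The *height* $\operatorname{ht}(u)$ is the number of nodes on a longest downward path from $u$ in $Q(C)$. The agent stores the heights of the nodes of $P(C)$, but never builds $Q(C)$.

Let $\operatorname{span}_C(k)$ be the largest number of nodes in a union of at most $k$ paths from the root of $Q(C)$.

**Lemma 3** Every level-$j$ cell $C$ satisfies, for all $k\ge1$,

$$\operatorname{span}_C(k)\le\alpha_j\,(kL_j)^{3/4}\,W^\circ(C)^{1/4},\qquad\text{where }\alpha_j=(b+1)\,40^j .$$

**Proof.** A level-0 tree has at most $b+1$ nodes. Assume the claim at level $j$, and take $k$ root paths in $Q(C)$ for a level-$(j+1)$ cell $C$.

The tree $Q(C)$ is divided into one block for each $x\in Z(C)$. The block consists of the path leading to the entry of $x$, what remains of the copy of $P(x)$, and the copy of $Q(x)$. If $k_x\ge1$ of our paths meet this block, they use at most $\operatorname{span}_x(k_x)$ nodes in each of the three parts. Their union therefore has at most

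$$3\alpha_jL_j^{3/4}\sum_{x\in Z(C)}k_x^{3/4}\,W(x)^{1/4}$$

nodes.

Let stage 0 be the seed, and let stage $i$ be $Y_{2Mi}\setminus Y_{2M(i-1)}$ for $1\le i\le z+1$. A root path meets at most one block in each breadth-first layer, so the numbers $k_x$ sum to at most $2Mk$ over a stage. By Hölder's inequality, stage $i$ contributes at most $(2Mk)^{3/4}W(Y_{2Mi})^{1/4}$ to the sum. By (1), the whole sum is at most

$$(2Mk)^{3/4}\,W^\circ(C)^{1/4}\Bigl(1+\frac1{1-2^{-1/4}}\Bigr).$$

The last factor is less than 7.3, and $3\cdot2^{3/4}\cdot7.3<40$. $\square$

A guard can be much wider than $L_j$, and its tree then stays in use for a long time. The next lemma shows that few nodes are high enough to be affected.

**Lemma 4** Every level-$j$ cell $C$ satisfies

$$|P(C)|=O\bigl(40^j\,m^{-3j/4}\bigr)\,W^\circ(C),\tag{2}$$

$$\sum_{u\in P(C)}\Bigl(1+\frac{\operatorname{ht}(u)}{L_j}\Bigr)=O\bigl(40^{4j}\,m^{-j/2}\bigr)\,W^\circ(C).\tag{3}$$

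**Proof.** Both are clear for $j=0$. Let $j\ge1$, and abbreviate $W=W^\circ(C)$, $L=L_j$ and $\alpha=\alpha_j$. The tree $P(C)$ is a union of $|Z(C)|\le W/w_{j-1}$ root paths, and $L/w_{j-1}=4Mm\cdot m^{-j}$. Lemma 3 now gives (2).

For an integer $H\ge1$, let $k$ be the number of nodes of $Q(C)$ with height exactly $H$, and suppose $k\ge1$. Below them are $k$ disjoint paths of $H$ nodes each. So $kH\le\operatorname{span}_C(k)$, and Lemma 3 gives $k\le\alpha^4L^3W/H^4$. Every node of height at least $H$ lies on the path from the root to one of these $k$ nodes. The number of such nodes is thus at most

$$\operatorname{span}_C(k)\le\alpha^4L^3W/H^3 .$$

If $k=0$ there are none. With $H_0=m^{j/4}L$ we obtain

$$\sum_{u\in P(C)}\operatorname{ht}(u)\le H_0|P(C)|+\sum_{H>H_0}\frac{\alpha^4L^3W}{H^3}\le H_0|P(C)|+\frac{\alpha^4L^3W}{H_0^2}.$$

Dividing by $L$ and using (2) proves (3). $\square$

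### 4.5 The Cost of Building the Hierarchy

**Lemma 5** The agent can build all cells, trees, margins and heights in $O(V)$ steps.

**Proof.** One depth-first traversal of $X$ builds level 0 and counts $n$. Suppose level $j<J$ is built. By (2), its cells satisfy $|P(y)|\le\rho_jW(y)$ with $\rho_j=O(40^jm^{-3j/4})$.

Whenever the status of a cell $y$ changes, the agent writes the new status at every node of $P(y)$. This applies when $y$ is visited, reached, assigned, removed or given a margin. It costs $O(|P(y)|)$ steps, after which the status can be read from any port in $O(1)$ steps.

The agent looks for seeds by a depth-first traversal of $G_j$ through the ports. This graph is connected by Lemma 2(b), and the traversal costs $O(\sum_y|P(y)|)$.

From a seed, the agent adds one breadth-first layer at a time. To add layer $i$, it traverses the tree built so far, inspects the ports of layer $i-1$, makes the new copies and adds up their weights. Each copied node points to its original, so its port is available. This costs $O(\rho_jW(Y_i))$. By (1), all layers together cost $O(M\rho_jW^\circ(C))$.

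Before pruning, $M$ further traversals compute the margins, one value per traversal. The paths that define finite margins stay in $Z(C)$ by Lemma 2(a). A constant number of traversals then prune the tree, compute heights, set links and erase temporary marks.

By Lemma 2(d), level $j+1$ costs $O(2^j\rho_jV)=O(80^jm^{-3j/4}V)$ steps. These costs sum to $O(V)$. $\square$

Since $J\le1+\log_Mn$ and $V\le n^2$, all weights, heights and counters are polynomial in $n$ and fit in $O(1)$ words.

### 4.6 Scheduling the Backups

Each node can receive one *stamp* $\sigma(u)$, which is never changed. When a state $s'$ is settled, the agent offers the stamp $h^*(s')$ to the root of $P(s)$ for every neighbor $s\in X$. At the outset it does this for the goal, using one traversal of $X$.

A node accepts an offer if it has no stamp. It then offers the stamp to its parent or, if it is the root of $P(x)$, to all entries of $x$. The agent carries out this propagation immediately and returns. Each node accepts once, so the total cost is proportional to the number of nodes, which is $O(V)$.

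The stamp of $u$ differs by at most $\kappa$ from the $h^*$-value of some state located at or below $u$ in the unfolded tree. Any two such states are within distance $2(\operatorname{ht}(u)-1)$. Hence

$$|\sigma(u)-h^*(s)|\le2\kappa\operatorname{ht}(u)\quad\text{for every state $s$ located at or below }u.\tag{4}$$

For an integer $t\ge0$, *window $t$* of level $j$ is the interval $[tL_j,(t+1)L_j)$. A node $u$ of a level-$j$ tree is *awake for $t$* if it has a stamp and

$$|\sigma(u)-tL_j|\le2\kappa\operatorname{ht}(u)+L_j.\tag{5}$$

A level-$j$ cell is *complete up to $t$* if all its states with $h^*<tL_j$ are settled. Each cell keeps a clock at its root, initially 0.

**Algorithm 1:** Advance$(C,t)$, for a level-$j$ cell $C$

```
1  if clock(C) > t or the root of P(C) is not awake for t then return
2  if j = 0 then
3      back up the state of C at threshold t
4  else
5      for i = 0, ..., M-1 do
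6          traverse P(C) from its root, entering only nodes awake for t
7              at the entry of each x with e_C(x) <= M-1-i,
                   call Advance(x, tM+i)
8  clock(C) <- t+1
```

The agent calls Advance on the top cell for $t=0,1,2,\dots$ until it has settled $n$ states. It then walks to the goal. We first show that nodes that are not awake can safely be skipped.

**Lemma 6** Suppose a level-$j$ cell $x$ and its neighbors are complete up to $t$, and some $s\in x$ has $h^*(s)$ in window $t$. Then the root of $P(x)$ is awake for $t$. Moreover, if $x\in Z(C)$, all nodes on the path from the root of $P(C)$ to the entry of $x$ are awake for $\lfloor t/M\rfloor$.

**Proof.** Follow an optimal path from $s$ to the first state $s'$ that is the goal or has $h^*(s')<tL_j$. Let $s''$ be the state before $s'$. Since $h^*(s)-h^*(s'')<L_j$, the path from $s$ to $s'$ has at most $L_j$ edges. Either $s'$ is the goal or, by Lemma 2(b), it lies in $x$ or a neighbor of $x$. In both cases it is settled.

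The root of $P(s'')$ therefore has a stamp. Every cell belongs to the guard of its parent, so the root of every cell containing $s''$ has a stamp. If $j=0$, then $s''=s$. If $j\ge1$, the level-$(j-1)$ cell containing $s''$ lies in $Z(x)$ by Lemma 2(a) and (b). Either way, the root of $P(x)$ has a stamp, and so do all entries of $x$ and their ancestors.

The state $s$ is located at or below each of these nodes. Its value lies in window $t$ of level $j$ and in window $\lfloor t/M\rfloor$ of level $j+1$. Thus (4) implies (5). $\square$

**Lemma 7** If $C$ and its neighbors are complete up to $t$, then Advance$(C,t)$ writes only correct values and leaves $C$ complete up to $t+1$. Every call made by the agent satisfies this hypothesis.

**Proof.** We use induction on the order in which calls finish. If $\operatorname{clock}(C)>t$, an earlier call has established the conclusion. If the root is not awake, Lemma 6 shows that $C$ has no state in window $t$, and there is nothing to do. Otherwise, for $j=0$, Lemma 1 applies.

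For $j\ge1$, we claim that after $i$ rounds of line 5, every $x$ with $e_C(x)\le M-i$ is complete up to $tM+i$. For $i=0$, such an $x$ is a child of $C$ or of a neighbor of $C$, so the claim follows from the hypothesis.

Suppose it holds for $i<M$, and let $e_C(x)\le M-1-i$. All neighbors of $x$ have margin at most $M-i$. So the hypothesis for Advance$(x,tM+i)$ holds from the start of the round. If $x$ has no state in window $tM+i$, it is already complete up to $tM+i+1$. Otherwise Lemma 6 shows that the traversal reaches its entry, and the recursive call makes it so. This proves the claim.

For $i=M$, the claim says that all children of $C$ are complete up to $(t+1)M$, as required. Finally, the top cell has no neighbors and is complete up to 0, so each top-level call provides the hypothesis for the next. $\square$

### 4.7 Total Travel

**Proof of Theorem 1.** By Lemma 7, all states are settled correctly after at most $\kappa n+1$ top-level calls. Building the hierarchy, propagating stamps and walking to the goal cost $O(V)$.

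A recursive call that returns in line 1 costs $O(1)$, which we charge to the visit to its entry. Because of the clock, at most one call for each pair $(C,t)$ passes line 1. By (5), a node $u$ of a level-$j$ tree is awake for $O(1+\operatorname{ht}(u)/L_j)$ values of $t$. For each of them it is entered at most $M$ times, and inspecting its children costs $O(b+j)$.

By (3) and Lemma 2(d), the steps taken at level $j$ number

$$O\bigl((b+j)\,(2\cdot40^4)^j\,m^{-j/2}\bigr)\,V=O\bigl((b+j)\,2^{-j}\bigr)\,V,$$

because $2\cdot40^4<2^{23}$ and $m^{1/2}=2^{24}$. The sum over $j$ is $O(V)$. $\square$

### 4.8 Special Case: Superlinear Growth

**Corollary 1** Fix $d>1$ and $\lambda>0$. Under Assumptions 1–3, an agent learns $h^*$ in $O(|S|)$ moves on every problem in which $|B_S(s,r)|\ge\min\{\lambda r^d,|S|\}$ for all states $s$ and integers $r\ge1$.

**Proof.** Take $0<\varepsilon<\min\{1,d-1\}$. We check that removing the goal does not destroy the growth. Let $r\ge4b$, let $\rho=\lfloor r/(4b)\rfloor$, and suppose $B(s,r)\ne X$. Then $X$ contains a shortest path from $s$ with $\lfloor r/2\rfloor$ edges, and hence with more than $r/2$ states.

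A state of $X$ within $\rho$ moves of the goal is within distance $\rho-1$ of one of the goal's at most $b$ neighbors. Each neighbor accounts for fewer than $2\rho$ states of a shortest path. Since $2\rho b\le r/2$, some state $s'$ on our path is more than $\rho$ moves from the goal.

Then $B_S(s',\rho)\subseteq B(s,r)$, and this ball is not all of $S$. So $|B(s,r)|\ge\lambda\rho^d$, which is at least $r^{1+\varepsilon}$ once $r$ exceeds a constant. Thus $\nu$ is bounded and $V=O(n)$. $\square$

No upper bound on growth is needed. One part of the space may be two-dimensional while another is exponential.

### 4.9 Special Case: Grid Maps with Narrow Places

Theorem 1 also tolerates states where growth fails. Suppose $X$ consists of an open $\ell\times\ell$ room and $O(\ell)$ further states, as in the corner map of Sturtevant and Bulitko (2016). The diameter is $O(\ell)$. With $\varepsilon=1/2$, room states have $\nu=O(1)$ and the others have $\nu=O(\ell)$. The agent therefore converges in $O(\ell^2+\ell^{3/2})=O(\ell^2)$ moves. Their bound for LRTA\* on the corner map is $\Omega(\ell^3)$.

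**Corollary 2** There is a constant $p_0>0$ with the following property. Block each cell of a four-connected $\ell\times\ell$ grid independently with probability $p\le p_0$, and choose any connected start and goal. Under Assumptions 1–3, an agent learns $h^*$ in $O(\ell^2)$ expected moves.

**Proof.** Take $\varepsilon=1/4$. Suppose $r$ is large, $|B(s,r)|<r^{5/4}$ and $B(s,r)\ne X$. For some integer $\rho\in[r/2,3r/4]$, at most $5r^{1/4}$ states are at distance exactly $\rho+1$ from $s$. Let $A=B(s,\rho)$, which has at least $r/2$ cells. A shortest path from $s$ that leaves $B(s,r)$ has at least $r/4$ cells outside $A$. Let $U$ be the component containing them in the full grid minus $A$, blocked cells included.

Let $\Gamma$ be the set of cells of $U$ adjacent to $A$. For a connected subset of a box and a component of its complement, this boundary is connected under eight-neighbor adjacency (Deuschel & Pisztora, 1996; Timár, 2013). By the isoperimetric inequality for the square grid, $|\Gamma|=\Omega(\sqrt r)$. Each free cell of $\Gamma$ is the goal or is at distance $\rho+1$ from $s$, so at least half of $\Gamma$ is blocked.

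There are $O(r^2)(8e)^k$ eight-connected sets of $k$ cells within grid distance $r$ of $s$. Each is at least half blocked with probability at most $2^kp^{k/2}$. If $16e\sqrt{p_0}\le1/2$, a set like $\Gamma$ exists with probability $O(r^2)\,2^{-\Omega(\sqrt r)}$. This event does not depend on the start or goal. Summing over $r$ shows that each grid cell contributes $O(1)$ to the expectation of $V$. $\square$

### 4.10 Discussion

The convergence bound of Sturtevant and Bulitko (2016, Corollary 3) is worded for any real-time heuristic search algorithm. Its proof uses the fact that, when the heuristic stays consistent, each move adds only a bounded amount of learning. Our stored heuristic stays admissible, but one backup may raise a value by an arbitrarily large amount. Corollary 1 shows that their bound cannot be extended to all agents satisfying Assumption 3.

The clocks explain where the small increments have gone. A level-$j$ cell with clock $t$ certifies that $h^*\ge tL_j$ at all its unsettled states. One write thus raises a lower bound for a whole region.

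## 5. Generalizing the Theory

### 5.1 One-dimensional State Spaces

When balls grow linearly, a region of radius $L$ has only $O(L)$ states, and every level of a hierarchy would cost about $n$ moves. We instead coordinate only at those scales where the search front is split into separate pieces.

**Theorem 2** Fix an integer $K$. Under Assumptions 1–3, a deterministic agent learns $h^*$ in $O(n)$ moves on every problem in which $|B(s,r)|\le Kr$ for all $s\in X$ and $r\ge1$.

For an integer $t\ge1$, the *front* $F_t$ is the set of states of $X$ that have $h^*\ge t$ and a neighbor with $h^*<t$. Thus $F_1$ consists of the neighbors of the goal in $X$. Every state with $h^*\in[t,t+1)$ lies in $F_t$, and every state of $F_t$ has $h^*<t+\kappa$. It follows that

$$F_{t+1}\subseteq B(F_t,1),\qquad\sum_t|F_t|\le\kappa n.\tag{6}$$

A *task* is a triple $(A,t,\Delta)$ with $A\subseteq F_t$ and an integer $\Delta\ge0$. For $t\le\tau\le t+\Delta$, write $A_\tau=F_\tau\cap B(A,\tau-t)$. The task is *ready* if

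- (i) $B(A,\Delta)$ and $B(F_t\setminus A,\Delta)$ are disjoint, and
- (ii) the settled states of $B(A,\Delta)$ are exactly those with $h^*<t$.

To *finish* the task is to settle the states of $B(A,\Delta)$ with $t\le h^*<t+\Delta$, and no others, and to output $A_{t+\Delta}$.

**Lemma 8** Let $(A,t,\Delta)$ be ready and let $1\le\delta\le\Delta$.

(a) The task $(A,t,\delta)$ is ready. Once it is finished, $(A_{t+\delta},t+\delta,\Delta-\delta)$ is ready, and finishing that task finishes $(A,t,\Delta)$.

(b) Let $U_1,\dots,U_k$ be the components of a set $U\supseteq B(A,\delta)$. The tasks $(A\cap U_i,t,\delta)$ are ready. They can be finished in any order, and this finishes $(A,t,\delta)$.

(c) Backing up every state of $A$ at threshold $t$ finishes $(A,t,1)$. The output consists of the unsettled states that lie in $A$ or are adjacent to a newly settled state.

**Proof.** By (6), any state of $F_\tau$ is the end of a chain of states in $F_t,F_{t+1},\dots,F_\tau$, with consecutive states equal or adjacent. If $\tau\le t+\Delta$ and the state lies in $B(A,\Delta)$, then (i) forces the chain to start in $A$. It therefore runs through $A_t,\dots,A_\tau$.

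For (a), readiness of $(A,t,\delta)$ is immediate. The chains show that each state of $B(A,\Delta)$ with $t\le h^*<t+\delta$ lies in $B(A,\delta)$. They also show that the remaining states to be settled or output lie in $B(A_{t+\delta},\Delta-\delta)$, which is contained in $B(A,\Delta)$. This gives (ii) for the second task and shows that the two tasks together do the required work. Condition (i) follows from $F_{t+\delta}\setminus A_{t+\delta}\subseteq B(F_t\setminus A,\delta)$.

For (b), we have $B(A\cap U_i,\delta)\subseteq U_i$, so these sets partition $B(A,\delta)$. For (c), use Lemma 1 and the chains with $\tau\le t+1$. $\square$

The agent cannot cheaply compute $B(A,\delta)$, since that is itself a shortest-path problem. An approximation is enough. At the outset the agent records a depth-first tour of $X$ as a numbered, doubly linked list, in which each state occupies at most $b$ positions. Let $q=2Kb+1$.

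**Lemma 9** Given a connected set $R$, a subset $A\subseteq R$ and an integer $\delta\ge1$, the agent can find a set $U$ with $B(A,\delta)\subseteq U\subseteq B(A,q\delta)$, together with spanning trees of its components, in $O(|R|+|U|)$ steps. Every component of $U$ meets $A$.

**Proof.** Cut the tour into segments of $\delta$ positions, the last possibly shorter. Start with $U=A$. In each of $q$ rounds, add the states of every segment that meets $B(U,1)$, with $U$ as it was at the start of the round. A round extends $U$ by distance at most $\delta$ and keeps every state connected to $A$ within $U$. It takes a constant number of traversals of the connected set $R\cup U$ and of the new segments.

Consider a path of at most $\delta$ edges from some $a\in A$. Every segment meeting it lies in $B(a,2\delta)$, whose states occupy at most $2Kb\delta$ positions. So at most $q$ segments meet the path. Until the path is contained in $U$, each round adds a new one of them. $\square$

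The next lemma says that a front has a small neighborhood. Its proof adapts the usual argument that thin shells in doubling spaces have small volume (e.g., Tessera, 2007).

**Lemma 10** There is an integer $\Lambda=\Lambda(K,b,\kappa)$ such that, if $A\subseteq F_t$ lies in a connected set of $D\ge\Lambda$ states, then $|B(A,qD/\Lambda)|\le D/4$.

**Proof.** Choose an integer $g$ with $(1-\frac1{6K})^g\le\frac1{8K}$, and set $\Lambda=48bK\kappa^2q(4\kappa)^g$. Let $r_0$ be the largest power of $4\kappa$ not exceeding $D/(12bK\kappa)$. Then $r_0/(4\kappa)^g\ge qD/\Lambda\ge1$. Write $\mu(r)=|B(A,r)|$.

If $t\le\kappa r_0$, every state of $A$ is within distance $2\kappa r_0$ of a neighbor of the goal. Then $\mu(r_0)\le3bK\kappa r_0\le D/4$, and we are done.

Otherwise, the first $r_0$ moves of an optimal path from any state of $A$ stay in $X$. Let $r$ be a power of $4\kappa$ with $4\kappa\le r\le r_0$. Take a maximal set $N\subseteq A$ whose states are more than $2r$ apart. The balls of radius $3r$ around $N$ cover $B(A,r)$, so $\mu(r)\le3Kr|N|$.

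From each state of $N$, follow an optimal path and take the states reached after $r/2+1,\dots,r$ moves. These are $|N|r/2$ distinct states of $B(A,r)$, all with $h^*<t+\kappa-r/2\le t-r/4$. Every state of $B(A,r/(4\kappa))$ has $h^*\ge t-r/4$. Hence

$$\mu\bigl(r/(4\kappa)\bigr)\le\mu(r)-|N|r/2\le\Bigl(1-\frac1{6K}\Bigr)\mu(r).$$

Finally, $B(A,r_0)$ lies in a ball of radius $2D$, so $\mu(r_0)\le2KD$. Applying the inequality $g$ times proves the lemma. $\square$

Algorithm 2 finishes a ready task, given a connected set $R\supseteq A$. Each call keeps $R$ as a spanning tree in its own records.

**Algorithm 2:** Sweep$(A,t,\Delta,R)$

```
1  while Δ > 0 and A is nonempty do
2      if |R| < Λ then
3          δ <- 1;  finish (A, t, 1) by Lemma 8(c), with output A'
4          R <- R ∪ B(A, 1)
5      else
6          δ <- min{Δ, floor(|R|/Λ)};  compute U by Lemma 9
7          for each component U_i of U, call Sweep(A ∩ U_i, t, δ, U_i)
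8          A' <- the union of their outputs
9          if exactly one U_i gave a nonempty output then R <- U_i
10         else R <- R ∪ U
11     A <- A';  t <- t + δ;  Δ <- Δ - δ
12 output A
```

A call tags its output states with its serial number, so the caller can collect them by traversing $U_i$. When line 9 replaces $R$, the call keeps a path through the old tree to the new one. It follows these paths back when it ends.

**Proof of Theorem 2.** The agent calls Sweep$(F_1,1,\kappa n,X)$ and then walks to the goal. By Lemma 10, $|U|\le|R|/4$ in line 6. A recursive call made in the first iteration of the loop has a smaller $R$ and no larger $\Delta$. One made in a later iteration has a smaller $\Delta$. So the recursion terminates, and by Lemma 8 it settles all of $X$ correctly.

The *size* of an iteration is the value $D=|R|$ at its start. Apart from its recursive calls, an iteration takes $O(D)$ steps, including its share of tagging and returning. It suffices to bound the sum $\Sigma$ of all sizes.

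Call an iteration *small* if $D<\Lambda$. Call it *branching* if it is not small, is not the last of its call, and receives at least two nonempty outputs. A branching iteration has $\delta=\lfloor D/\Lambda\rfloor$, so $D\le2\Lambda\delta$.

Fix $\tau$, and consider the iterations with $t\le\tau<t+\delta$ and $A_\tau\neq\emptyset$. The recursion arranges them in a tree. Its leaves have disjoint nonempty sets $A_\tau\subseteq F_\tau$, so there are at most $|F_\tau|$ leaves. Every small iteration with $t=\tau$ is a leaf. Every branching iteration with $t\le\tau<t+\delta$ has at least two children, because by Lemma 8(a) a task with nonempty output has a nonempty set at every earlier threshold. So each kind numbers at most $|F_\tau|$.

Summing over $\tau$ and using (6), there are at most $\kappa n$ small iterations, and the values $\delta$ of the branching iterations sum to at most $\kappa n$. The sizes of the branching iterations therefore sum to at most $2\Lambda\kappa n$.

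The *successors* of an iteration are the first iterations of its recursive calls and the next iteration of its own call. Their total size is at most

- $(b+1)\Lambda$ for a small iteration,
- $D/4+5D/4=D/2+D$ for a branching iteration, and
- $D/4+D/4=D/2$ for any other iteration.

Every iteration except the very first, of size $n$, is the successor of exactly one iteration. Hence

$$\Sigma\le n+(b+1)\Lambda\kappa n+2\Lambda\kappa n+\Sigma/2,$$

and $\Sigma=O(n)$. $\square$

**Corollary 3 (Convergence Without Scrubbing)** Under Assumptions 1–3, every family of polynomial state spaces of fixed dimension $d\ge1$, and every exponential family, has a deterministic agent that learns $h^*$ in $O(|S|)$ moves.

**Proof.** For $d=1$, use Theorem 2 and $B(s,r)\subseteq B_S(s,r)$. In all other cases use Corollary 1, noting that $\beta^r=\Omega(r^2)$. $\square$

### 5.2 Asynchronous Networks

**Corollary 4** Consider an asynchronous network that satisfies Assumptions 1 and 2, and either the growth condition of Corollary 1 or $|B_S(s,r)|\le Kr$ for all $s$ and $r\ge1$. A single initiator can deterministically give every node its exact shortest-path cost from the initiator, using $O(|S|)$ messages of $O(1)$ words.

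**Proof.** Treat the initiator as the goal, and run the agent as a token in each of the at most $b$ components left by its removal. Each step takes $O(1)$ messages. Only one message is in transit at a time, so delays have no effect. $\square$

On these networks this removes the polylogarithmic factor from the message bound of Ghaffari and Trygub (2023). It does not match their running time, which is close to the diameter.

## 6. Conclusions

We have shown that, with bounded branching factor and bounded cost ratio, a real-time agent can learn the perfect heuristic in linear travel on undirected spaces that grow polynomially or exponentially around every state. In dimension $d$, it needs $O(r^d)$ moves where LRTA\*-like agents with an inaccurate heuristic need $\Omega(r^{d+1})$. In these spaces, scrubbing during convergence comes from the way those agents learn, and not from bounded lookahead or bounded time per move.

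Our agents are not practical as they stand. Their constants are very large, they visit all of $X$, and they make no use of the initial heuristic. Their memory and visit bounds hold on average over states, not at each state.

The main open question is whether linear travel is possible on every bounded-degree graph, or even on every grid map. Theorem 1 gives $O(n^{1+\varepsilon})$ in general. The unresolved spaces are those that fail the linear growth bound of Theorem 2 and still have many states deep inside corridors.
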